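# FORESTS AND MATCHINGS IN GRAPHS OF GIVEN PSEUDO-ARBORICITY OR DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exchange method is used to show that every simple graph of pseudo-arboricity at most $k$ decomposes into $k$ forests and one matching. For loopless graphs with edge multiplicity at most $\mu$, we find the exact number of matchings needed in the worst case; it never exceeds $\mu$. Combined with the Overfull Nine Dragon Tree Theorem, the method shows that, for all $k,t\ge1$, every simple graph of density less than

$$k+\frac{(k+1)t-k+1}{(k+1)(k+t)+2}$$

decomposes into $k$ forests and $t$ matchings. This bound is best possible for every $k$ and $t$. The exact threshold is also obtained for multiplicity at most $\mu$, in a range of $t$ which includes all $t\ge\mu$.

## 1. INTRODUCTION

Consider a finite graph $G=(N,E)$ without loops, integers $k\ge1$ and $t\ge0$, and the following problem:

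$$\text{(D)}\qquad \text{partition } E \text{ into } k \text{ forests and } t \text{ matchings.}$$

Empty parts are allowed, and a solution is called a *$(k,t)$-decomposition*. We call $G$ a *$\mu$-graph* if at most $\mu$ edges join any two nodes. An edge is *inside* $X\subseteq N$ if both its ends are in $X$. We write $e_F(X)$ for the number of edges of $F$ inside $X$, and $e(X)=e_E(X)$. The *density* of $G$ is

$$d(G)=\max\{e(X)/|X| : \emptyset\ne X\subseteq N\},$$

which is half its maximum average degree.

The pseudo-arboricity $P(G)$ is the least number of pseudo-forests (graphs with at most one cycle per component) into which $G$ decomposes. Picard and Queyranne [11] showed that $P(G)=\lceil d(G)\rceil$; see also Hakimi [6]. They also showed that a simple graph with $P(G)=k$ decomposes into $k+1$ forests. Fast algorithms for this conversion are given by Blumenstock and Fischer [1] and by Gholami et al. [5].

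We ask how much of the additional forest is really needed. Can it be a matching? If so, how far above $k$ may the density rise before this fails?

**ILLUSTRATION 1:** It is not enough to delete an edge from each cycle of the given pseudo-forests. The affine plane of order 3 decomposes $K_9$ into four pseudo-forests of three triangles each. There are twelve edge-disjoint cycles to break, and a matching has at most four edges.

The closest results concern $k$ forests and a remainder of maximum degree at most $t$. The Nine Dragon Tree Theorem of Jiang and Yang [7], proved for $t=1$ by Yang [13], gives such a decomposition when $e(X)\le (k+\frac{t}{k+t+1})(|X|-1)$ for all nonempty $X$. A weaker hypothesis is

$$\rho(X):=(k+1)(k+t)|X|-(k+t+1)\,e(X)\ \ge\ k^2 \tag{1}$$

for all nonempty $X$. Kim, Kostochka, West, Wu and Zhu [8] proved that (1) suffices when $t>k$. The Overfull Nine Dragon Tree Theorem, recalled in section 3, extends this to all $t$ for graphs of arboricity at most $k+1$.

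For $k=1$, condition (1) gives the exact density threshold $1+t/(t+2)$ [8]. For general $k$ it does not even cover density $k$. Indeed $K_{2k+1}$ has $\rho=t(2k+1)$, so (1) requires $t$ to be about $k/2$ or more. An exact density bound is known for all $k$ when the forests are replaced by pseudo-forests (Fan, Li, Song and Yang [4]).

To state the results, fix $k$ and $\mu$. We assume $1\le\mu\le2k+1$, since larger multiplicities do not occur below density $k+1$. Put

$$q=\lfloor k/\mu\rfloor+1,\qquad t_0=\max\{\lceil k/q\rceil,\ (2q-1)\mu-2k\}.$$

Since $(q-1)\mu\le k<q\mu$, we have $1\le t_0\le\mu$. Moreover $t_0=\mu$ when $\mu$ divides $k$. For simple graphs, $q=k+1$ and $t_0=1$.

We prove that $t_0$ is the least number of matchings which suffices for all $\mu$-graphs with $P(G)\le k$ (Theorem 5). For each $t\ge t_0$, we prove that the least density of a $\mu$-graph for which (D) has no solution is

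$$k+\frac{tq-k+1}{(k+t+1)q-k+1}$$

(Theorem 6). The main new tool is Lemma 1, which handles the small dense subgraphs excluded by (1).

## 2. AN EXCHANGE METHOD

**Theorem of Nash-Williams [10]:** An edge set $F$ is a union of $k$ forests if and only if $e_F(X)\le k(|X|-1)$ for every nonempty $X\subseteq N$.

These sets $F$ are the independent sets of a matroid [12, chap. 42]. The words *independent*, *basis*, *circuit* and *span* refer to this matroid. Three facts will be used for a $\mu$-graph.

**(A)** A circuit $C$ with node set $Z$ has $k(|Z|-1)+1$ edges, and $e_C(X)\le k(|X|-1)$ for every nonempty proper subset $X$ of $Z$. Hence each node of $Z$ meets at least $k+1$ edges of $C$, and so has at least $q$ distinct neighbours in $C$.

**(B)** If $|X|\ge2$ and $e(X)\ge k(|X|-1)$, then $|X|\ge 2k/\mu\ge2q-2$, because $e(X)\le\mu\binom{|X|}2$. If $e(X)>k(|X|-1)$, then $|X|\ge2q-1$. In particular, a circuit has at least $2q-1$ nodes.

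**(C)** An independent set of $k(|X|-1)$ edges inside $X$ spans every edge inside $X$.

**LEMMA 1:** In a $\mu$-graph, let $M$ be a matching with $j\le q-1$ edges. Let $C$ be a circuit with node set $Z$ which contains no edge of $M$. Then one of the following holds:

(a) some edge of $C$ has neither end covered by $M$;

(b) there are edges $f=uu'\in M$ and $xu,\,yu'\in C$, where $x\ne y$ are not covered by $M$, such that $C-xu-yu'+f$ is independent;

(c) $j=q-1$, $|Z|=2q-1$, and every edge of $M$ is inside $Z$.

**PROOF:** Assume that (a) and (b) fail. Let $U$ be the set of nodes covered by $M$, and let $W=Z\setminus U$. Then $j\ge1$, and no edge of $C$ is inside $W$. If $|W|\le1$, then (B) gives

$$2q-1\le|Z|\le|Z\cap U|+1\le2j+1\le2q-1,$$

and (c) follows. We therefore assume $|W|\ge2$ and derive a contradiction.

Call a proper subset $X$ of $Z$ *tight* if $|X|\ge2$ and $e_C(X)=k(|X|-1)$.

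(i) *For any distinct $x,y\in W$, some tight set avoids $x$ and $y$ and contains both ends of an edge of $M$.*

By (A), each of $x,y$ is joined in $C$ to at least $j+1$ nodes of $U$. So for some $f=uu'\in M$, at least three of the four pairs $xu,xu',yu,yu'$ are joined in $C$. (This count is the familiar one from Dirac-type theorems.) After renaming $u$ and $u'$ if necessary, we have edges $xu,yu'\in C$.

The set $C'=C-xu-yu'+f$ consists of $k(|Z|-1)$ edges inside $Z$, and it is dependent because (b) fails. Hence $e_{C'}(X)>k(|X|-1)$ for some nonempty proper subset $X$ of $Z$. By (A), this is possible only if $f$ is inside $X$, the set $X$ is tight, and neither $xu$ nor $yu'$ is inside $X$. Thus $u,u'\in X$ and $x,y\notin X$.

(ii) *If $j\ge2$, every tight set contains at least $j+1$ nodes of $U$.*

Suppose that $X$ is tight and $c=|X\cap U|\le j$. If $c\le1$, then $e_C(X)\le\mu(|X|-1)<k(|X|-1)$, since $2\mu\le j\mu\le k$. If $c\ge2$, then $c\mu\le k$ gives

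$$e_C(X)\le\mu\binom c2+\mu c\,(|X|-c)\le\frac{k(c-1)}2+k(|X|-c)<k(|X|-1).$$

Both cases contradict tightness.

(iii) *If two tight sets $X,Y$ both avoid some node of $Z$, and $|X\cap Y|\ge2$, then $X\cap Y$ is tight.*

Indeed $X\cup Y\ne Z$, so (A) gives

$$e_C(X\cap Y)\ge e_C(X)+e_C(Y)-e_C(X\cup Y)\ge k(|X\cap Y|-1).$$

Now fix $x\in W$. For each $y\in W-x$, choose a tight set $X_y$ as in (i), and intersect these sets one at a time. At each step the two tight sets being intersected share at least two nodes. For $j=1$ they both contain $U$, and for $j\ge2$ this follows from (ii) and $|U|=2j$. By (iii), the final intersection $X^*$ is tight.

Since $X^*$ avoids $W$, it is contained in $U$. By (B), $|X^*|\ge2q-2\ge|U|$, so $X^*=U$. But the edges of $M$ are also inside $U$, so $e(U)>k(|U|-1)$. Then (B) gives $|U|\ge2q-1$, a contradiction. ∎

Call $R\subseteq E$ *removable* if $E\setminus R$ contains a basis. Let $\nu(G)$ be the number of edges outside a basis. If $R$ is removable and $|R|<\nu(G)$, then $E\setminus R$ contains a circuit.

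**THEOREM 2:** Let $G$ be a $\mu$-graph and let $t\ge t_0$. If $\nu(G)\le tq$, then $E$ can be partitioned into a basis and $t$ matchings.

**PROOF:** Consider families of edge-disjoint matchings $M_1,\dots,M_t$, each with at most $q$ edges, whose union $R$ is removable. Call such a family *optimal* if $|R|$ is maximum. We first observe:

(∗) *If a family is optimal and $C\subseteq E\setminus R$ is a circuit, then alternative (c) of Lemma 1 holds for $C$ and every $M_i$ with fewer than $q$ edges.*

In case (a), we could add the edge to $M_i$, since the rest of $C$ spans it. In case (b), we could replace $f$ by $xu$ and $yu'$, since $C-xu-yu'+f$ spans both edges by (C). Either change keeps $R$ removable and enlarges it.

Take an optimal family and assume $|R|<\nu(G)$. Choose a circuit $C\subseteq E\setminus R$, with node set $Z$. Since $|R|<tq$, we may assume $|M_1|<q$. By (∗), $|Z|=2q-1$, so $q\ge2$, and $M_1$ consists of $q-1$ edges inside $Z$.

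We claim that every $M_i$ has at least $q-1$ edges inside $Z$. By (∗), only the case $|M_i|=q$ needs proof. In that case some $g\in M_i$ is not inside $Z$. Choose $z\in Z$ so that $g$ has no end in $Z-z$. By (A), each of the $2q-2$ nodes of $Z-z$ is joined in $C$ to at least $q-1$ of the others. Hence $C$ contains a perfect matching $M'$ of $Z-z$. This is immediate for $q=2$, and otherwise Dirac's theorem [3] gives a Hamiltonian cycle of $Z-z$.

Replace $M_1$ by $M'+g$, and $M_i$ by $M_i-g$. The new union is $R'=(R\setminus M_1)\cup M'$, which has the same size as $R$. Its complement contains

$$C^*=(C\setminus M')\cup M_1,$$

a set of $k(|Z|-1)+1$ edges inside $Z$. Thus $C^*$ contains a circuit, whose node set is all of $Z$ by (B). This circuit spans $M'$ by (C). So $R'$ is removable and the new family is optimal. Applying (∗) to this family and this circuit shows that all of $M_i-g$ is inside $Z$. This proves the claim.

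Counting the edges of $C$ and of the original matchings, and using $t\ge(2q-1)\mu-2k$, we obtain

$$e(Z)\ge 2k(q-1)+1+t(q-1)>\mu(2q-1)(q-1)=\mu\binom{|Z|}2 .$$

This is impossible. Hence $|R|=\nu(G)$, and $E\setminus R$ is a basis. ∎

**Corollary 2-1.** Let $t\ge t_0$. A $\mu$-graph has a $(k,t)$-decomposition if every nonempty $X\subseteq N$ satisfies

$$e(X)\le k(|X|-1)+tq. \tag{2}$$

**PROOF:** Take a basis $B$, and call a nonempty set $X$ *full* if $e_B(X)=k(|X|-1)$. For $f\notin B$, the node set of the circuit in $B+f$ is full. If two full sets $X,Y$ meet, their union is full, since

$$e_B(X\cup Y)\ge e_B(X)+e_B(Y)-e_B(X\cap Y)\ge k(|X\cup Y|-1).$$

By merging, we obtain disjoint full sets such that every edge outside $B$ is inside one of them.

For each of these sets $X$, the edges of $B$ inside $X$ form a basis of $G[X]$, so $\nu(G[X])\le tq$ by (2). Replace these edges by the basis of $G[X]$ given by Theorem 2. This changes neither the size nor the span of $B$, so $B$ remains a basis. Since the sets $X$ are disjoint, the remaining edges form $t$ matchings. ∎

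For a simple graph with $P(G)\le k$, condition (2) holds with $t=1$, and the proofs give the following procedure.

**ALGORITHM:**

(0) Find a basis and the disjoint full sets described above. For each such set $X$, put $M=\emptyset$ and perform steps (1) to (3).

(1) If $G[X]-M$ is independent, split it into $k$ forests and stop. Otherwise find a circuit $C$ in it.

(2) If an edge of $C$ has neither end covered by $M$, add it to $M$ and go to (1).

(3) Otherwise find edges as in Lemma 1(b), replace $f$ by $xu$ and $yu'$ in $M$, and go to (1).

The matching $M$ remains removable in $G[X]$. Whenever a circuit is found we have $|M|<\nu(G[X])\le k=q-1$, so alternative (c) cannot occur. There are at most $k$ augmentations for each $X$. Each uses polynomially many independence tests, and each test is an arboricity computation, which takes polynomial time [11], [12]. Deleting the union of the final matchings from $G$ leaves a union of $k$ forests.

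**ILLUSTRATION 2:** Let $k=3$. Take $K_{4,10}$, with smaller side $\{1,2,3,4\}$, and add the edges $12$ and $34$. The graph has 14 nodes, 42 edges and density 3. The matching $M=\{12,34\}$ is removable. It leaves the circuit $K_{4,10}$, all of whose edges meet $M$, so step (2) does not apply. Step (3) takes any two nodes $x,y$ of the larger side and produces $M=\{x1,y2,34\}$. The other 39 edges form three spanning trees.

## 3. EXTENSIONS

Condition (2) allows more edges than (1) on small sets, and fewer on large sets. We now show that it suffices for each set to satisfy one of the two. We use the following result, which is Conjecture 1.4 in [2] and is now proved. It is stated by Mies and Moore as Theorem 1.11 of [9].

**Overfull Nine Dragon Tree Theorem:** Let $k,t\ge1$, and let $G$ be a loopless graph, possibly with parallel edges. Suppose that every nonempty $X$ satisfies (1) and $e(X)\le(k+1)(|X|-1)$. Then $G$ decomposes into $k+1$ forests, one of which has maximum degree at most $t$.

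The next proof uses two devices from [8] and [2]: contracting a set on which $\rho$ is small, and reserving degree at a node by attaching bundles of $k+1$ parallel edges.

**PROPOSITION 3:** Let $t\ge1$. Suppose that $G[X]$ has a $(k,t)$-decomposition for every nonempty $X$ with $\rho(X)<k^2$. Then $G$ has a $(k,t)$-decomposition.

**PROOF:** Consider partitions of $N$ into classes $X_1,\dots,X_p$, with labels $r_i\in\{0,\dots,t\}$ such that $G[X_i]$ has a $(k,r_i)$-decomposition. Define the *gain* of a class by

$$g_i=(k+1)(k+t-r_i)-\rho(X_i).$$

A single node with label 0 has gain 0. Choose a labelled partition of maximum total gain. Every $g_i$ is nonnegative, since a class can always be split into single nodes.

Let $G'$ be the graph on $\{1,\dots,p\}$ obtained by contracting the classes and deleting the edges inside them. For a nonempty set $I$ of its nodes, let $e'(I)$ be the number of edges inside $I$, and let $X_I=\bigcup_{i\in I}X_i$. Put

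$$\sigma(I)=(k+1)\sum_{i\in I}(k+t-r_i)-(k+t+1)\,e'(I)=\rho(X_I)+\sum_{i\in I}g_i.$$

If $G[X_I]$ has a $(k,r)$-decomposition with $r\le t$, these classes can be merged into one class with label $r$. The total gain cannot increase, so in that case

$$(k+1)(k+t-r)\le\sigma(I). \tag{3}$$

(i) *We have $\sigma(I)\ge k^2$.* Otherwise $\rho(X_I)\le\sigma(I)<k^2$. By hypothesis, (3) then applies with $r=t$ and gives $\sigma(I)\ge k(k+1)$, a contradiction.

(ii) *We have $e'(I)\le(k+1)(|I|-1)$.* Otherwise take a minimal $I$ violating this inequality. By the theorem of Nash-Williams, any $(k+1)(|I|-1)$ edges inside $I$ form $k+1$ spanning trees of $G'[I]$. Keep $k$ of these trees. The number of other edges inside $I$ is $s=e'(I)-k(|I|-1)\ge|I|$. Put $r=s+\sum_{i\in I}r_i$.

The $k$ trees combine with the forests of the classes to give $k$ forests of $G[X_I]$. Treating each of the $s$ other edges as a matching, we obtain a $(k,r)$-decomposition of $G[X_I]$. Substitution gives

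$$\sigma(I)=(k+1)(k+t-r)-t\,(s-|I|+1)<(k+1)(k+t-r).$$

Together with (i), this yields $k+t-r\ge k$, that is, $r\le t$. So (3) applies and contradicts the last inequality.

Now attach $r_i$ new nodes to each node $i$ of $G'$, joining each of them to $i$ by $k+1$ parallel edges. Adding a new node to a set lowers $\rho$ by $k+1$ if its neighbour is in the set, and raises $\rho$ otherwise. Therefore a set which meets $G'$ in $I\ne\emptyset$ has $\rho\ge\sigma(I)\ge k^2$. By (ii), it also satisfies the second hypothesis of the Overfull Nine Dragon Tree Theorem. A set of new nodes alone has no edge inside it and satisfies both hypotheses.

The enlarged graph thus decomposes into $k$ forests and a forest $F$ of maximum degree at most $t$. Every bundle has one edge in $F$. After the new nodes are deleted, $F$ therefore has degree at most $t-r_i$ at $i$.

Colour the edges of this forest properly with $t$ colours. At least $r_i$ colours are missing at $i$; assign them to the $r_i$ matchings of $G[X_i]$. This gives $t$ matchings of $G$. The other $k$ forests of $G'$ combine with the forests of the classes to give $k$ forests of $G$. ∎

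**THEOREM 4:** Let $G$ be a $\mu$-graph and let $t\ge t_0$. If every nonempty $X\subseteq N$ satisfies at least one of (1) and (2), then $G$ has a $(k,t)$-decomposition.

**PROOF:** Write $\varepsilon(X)=e(X)-k|X|$. Then (2) reads $\varepsilon(X)\le tq-k$, and

$$\rho(X)=t|X|-(k+t+1)\,\varepsilon(X). \tag{4}$$

Let $X$ violate (1), so that it satisfies (2). If a nonempty $Y\subseteq X$ violated (2), we would have $\varepsilon(Y)>\varepsilon(X)$, and hence $\rho(Y)<\rho(X)<k^2$ by (4). Then $Y$ would violate both conditions. Consequently Corollary 2-1 applies to $G[X]$, and Proposition 3 completes the proof. ∎

## 4. APPLICATIONS

### 4.1 A Family of Obstructions

For $t\ge0$, put

$$a=tq-k+1,\qquad n_0=(k+t+1)q-k+1.$$

Let $H_t$ be a bipartite $\mu$-graph with $q$ *hubs* on one side and $n_0-q$ nodes of degree $k+1$ on the other. It exists because $q\mu\ge k+1$. The construction follows the sharpness examples for (1) in [8], with as few hubs as the multiplicity allows.

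The number of edges of $H_t$ is

$$(k+1)(n_0-q)=kn_0+a=k(n_0-1)+tq+1.$$

Now $k$ forests cover at most $k(n_0-1)$ edges, and a subgraph of maximum degree at most $t$ covers at most $tq$. So $H_t$ does not decompose into $k$ forests and such a subgraph. In particular, it has no $(k,t)$-decomposition.

If $X$ omits a hub, then $e(X)\le(q-1)\mu|X|\le k|X|$. If $X$ consists of all the hubs and $b$ other nodes, then $e(X)/|X|=(k+1)b/(b+q)$, which increases with $b$. Hence

$$d(H_t)\le k\ \text{ if } a\le0,\qquad d(H_t)=k+a/n_0\ \text{ if } a>0. \tag{5}$$

### 4.2 Graphs of Given Pseudo-Arboricity

**THEOREM 5:** Let $k\ge1$ and $1\le\mu\le2k+1$. Every $\mu$-graph with $P(G)\le k$ decomposes into $k$ forests and $t_0\le\mu$ matchings, and $t_0$ cannot be replaced by a smaller number. In particular, every simple graph with $P(G)\le k$ decomposes into $k$ forests and one matching.

**PROOF:** For nonempty $X$ we have $e(X)\le k|X|\le k(|X|-1)+t_0q$, so Corollary 2-1 applies.

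Now let $0\le t<t_0$. If $tq<k$, then $a\le0$. By (5), $H_t$ has pseudo-arboricity at most $k$, and it has no $(k,t)$-decomposition.

Otherwise $tq\ge k$ and $t<(2q-1)\mu-2k$. Here $q\ge2$, since $q=1$ would give $k\le t<\mu-2k\le1$. Take $2q-1$ nodes and join every pair by $\mu$ edges. The density is $(q-1)\mu\le k$. There are $\mu(2q-1)(q-1)$ edges, which exceeds the $(2k+t)(q-1)$ edges that $k$ forests and $t$ matchings can cover. ∎

This theorem does not depend on section 3.

### 4.3 The Exact Density Threshold

**THEOREM 6:** Let $k\ge1$, $1\le\mu\le2k+1$ and $t\ge t_0$. Every $\mu$-graph $G$ with

$$d(G)<k+\frac{tq-k+1}{(k+t+1)q-k+1}$$

decomposes into $k$ forests and $t$ matchings. Some $\mu$-graph of exactly this density does not even decompose into $k$ forests and a graph of maximum degree at most $t$.

**PROOF:** Since $tq\ge k$, we have $a\ge1$, and the second statement follows from section 4.1.

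For the first, expansion gives the identity $tn_0=(k+t+1)a+k^2-1$. Suppose that $G$ has no $(k,t)$-decomposition. By Theorem 4, some nonempty $X$ violates both (1) and (2). Thus $\varepsilon(X)\ge a$, and (4) gives

$$t|X|\le(k+t+1)\,\varepsilon(X)+k^2-1\le\varepsilon(X)\Big(k+t+1+\frac{k^2-1}a\Big)=\varepsilon(X)\,\frac{tn_0}a .$$

Hence $d(G)\ge k+\varepsilon(X)/|X|\ge k+a/n_0$. ∎

**Corollary 6-1.** For all $k,t\ge1$, the least density of a simple graph with no $(k,t)$-decomposition is

$$k+\frac{(k+1)t-k+1}{(k+1)(k+t)+2}.$$

It is attained by the complete bipartite graph $K_{k+1,\;k^2+(k+1)t+1}$. The value is unchanged if the $t$ matchings are replaced by an arbitrary graph of maximum degree at most $t$.

**ILLUSTRATION 3:** For $k=1$ we recover the threshold $1+t/(t+2)$ of [8]. For a single matching the threshold is $k+2/(k^2+2k+3)$:

| forests $k$ | threshold | extremal graph |
|---|---|---|
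| 1 | $4/3$ | $K_{2,4}$ |
| 2 | $24/11$ | $K_{3,8}$ |
| 3 | $28/9$ | $K_{4,14}$ |
| 4 | $110/27$ | $K_{5,22}$ |

## CONCLUSION

For simple graphs, the additional forest in the inequality of Picard and Queyranne can always be taken to be a matching, and this matching can be found in polynomial time. The same exchange lemma, together with the Overfull Nine Dragon Tree Theorem, determines the density threshold of problem (D) for simple graphs for all $k,t\ge1$, and for $\mu$-graphs when $t\ge t_0$.

Two questions are not settled here. One is the threshold for $\mu$-graphs when $1\le t<t_0$, which is at most $k$ by Theorem 5. The other is the threshold for $t\ge2$ when the union of the matchings must itself be a forest.
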